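\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\eps}{\varepsilon}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cW}{\mathcal{W}}

\title{A Quadratic Potential for the Asymptotic Optimality\\ of a Top Two $\eps$-Best-Arm Identification Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Jourdan, Degenne and Kaufmann on the asymptotic optimality of EB-TC$_{\eps_0}$, a Top Two sampling rule for approximate best arm identification.
The proof follows one quantity, the chi-square distance between the pull counts and an optimal allocation.
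Under information-directed selection, an exact identity expresses its drift through the transportation cost of the challenger, and the definition of the characteristic time bounds that cost.
No sufficient exploration argument, balance equation or optimality condition is needed.
We recover the full statement, for adaptive and for fixed proportions, and obtain a rate of convergence as well.
\end{abstract}

\section{Introduction}

An experimenter who wants to single out a good treatment must decide which candidate to test next, and when the evidence is sufficient.
Top Two algorithms make the first decision by a local rule: they test either the current favorite or its closest rival.
Some of them nevertheless attain the value of a global max-min problem that they never solve.
The existing proofs of this fact are long, and our goal is to give a short one.

We work in the stochastic bandit model with $K\ge2$ arms.
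Arm $i\in[K]$ returns independent samples from a distribution $\nu_i$ with mean $\mu_i$.
A learner pulls arms $I_1,I_2,\dots$, choosing each in view of the previous samples.

\paragraph{Identification task}
Let $\Delta_i=\max_j\mu_j-\mu_i$. For $\eps\ge0$, the $\eps$-good arms form the set $\cI_\eps(\mu)=\{i:\Delta_i\le\eps\}$.
The learner stops at a time $\tau$ and recommends an arm.
It is \emph{$(\eps,\delta)$-PAC} if, on every instance, the probability that it stops with a recommendation outside $\cI_\eps(\mu)$ is at most $\delta$.
Its cost is $\bE_\nu[\tau]$.

\paragraph{Notation and assumption}
Every arm is $1$-sub-Gaussian, that is, $\bE_{X\sim\nu_i}[e^{\eta(X-\mu_i)}]\le e^{\eta^2/2}$ for all real $\eta$.
We write $\triangle_K$ for the probability vectors on $[K]$. For $x\in\mathbb R_+^K$ and $i\ne j$, we set
\[
H_{ij}(x)=\frac{1}{1/x_i+1/x_j}\qquad(\text{and } H_{ij}(x)=0\text{ if }x_ix_j=0).
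\]

\paragraph{Fixed-confidence $\eps$-best-arm identification}
For $\beta\in(0,1)$, the characteristic times are defined by
\begin{equation}\label{eq:times}
T_{\eps,\beta}(\mu)^{-1}=\max_{i\in\cI_\eps(\mu)}\ \max_{w\in\triangle_K,\,w_i=\beta}\ \min_{j\ne i}\ \tfrac12(\mu_i-\mu_j+\eps)^2H_{ij}(w),
\qquad T_\eps(\mu)=\min_{\beta\in(0,1)}T_{\eps,\beta}(\mu).
\end{equation}
On Gaussian arms with unit variance, $(\eps,\delta)$-PAC algorithms obey $\liminf_{\delta\to0}\bE_\nu[\tau]/\log(1/\delta)\ge T_\eps(\mu)$ \cite{DK19}.
Matching this constant is called asymptotic optimality, and matching $T_{\eps,\beta}(\mu)$ is called $\beta$-optimality.
Track-and-Stop \cite{GK16,GK21} is optimal, but it solves an empirical version of \eqref{eq:times} in each round.

Top Two algorithms were introduced by Russo \cite{Russo16}.
Several of them are $\beta$-optimal when the leader receives a fixed proportion $\beta$ of the samples \cite{Qin17,Shang20,Jourdan22}.
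You, Qin, Wang and Yang \cite{You23} reached optimality for Gaussian arms with an adaptive proportion, information-directed selection (IDS), which Qin and You \cite{QinYou} developed for further tasks.
Jourdan, Degenne and Kaufmann \cite{JDK23} proposed EB-TC$_{\eps_0}$ for approximate identification.
Their main result, Theorem~1 of \cite{JDK23}, shows that it is optimal with IDS and $\beta$-optimal with a fixed proportion.
That theorem is our subject.

\subsection{Contributions}

\begin{itemize}
\item We prove Theorem~1 of \cite{JDK23} in full: for the same algorithm and threshold, all sub-Gaussian instances with a unique best arm, both kinds of proportions, and any error $\eps\ge0$ in the stopping rule. The only outside results used are Hoeffding's and Ville's inequalities.
\item The new ingredient is a chi-square potential (Lemma~\ref{lem:potential}) together with the identity \eqref{eq:identity} for its drift. It replaces the three stages of the original proof, which are sufficient exploration, empirical balance and control of overshooting.
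\item The same argument bounds the remainder in the asymptotic statement (Theorem~\ref{thm:main}).
\end{itemize}

\section{Top Two sampling rule}

We recall the algorithm of \cite{JDK23}.
Let $N_{t,i}$ and $\mu_{t,i}$ be the number of pulls and the empirical mean of arm $i$ after $t$ samples, so that $\sum_iN_{t,i}=t$.
Our time $t$ is time $t+1$ in \cite{JDK23}, which shifts the stopping time by one.
The empirical transportation costs are
\[
Z^{\eps}_t(i,j)=(\mu_{t,i}-\mu_{t,j}+\eps)\sqrt{H_{ij}(N_t)}.
\]

\subsection{Leader, challenger and tracking}

Fix a slack $\eps_0>0$. After one pull of each arm, EB-TC$_{\eps_0}$ computes at each time $t\ge K$ a leader and a challenger, with arbitrary tie-breaking:
\[
B_t\in\argmax_{i\in[K]}\mu_{t,i},\qquad C_t\in\argmin_{j\ne B_t}Z^{\eps_0}_t(B_t,j).
\]
The proportion intended for the leader is
\[
\textbf{[IDS]}\quad\beta_t=\frac{N_{t,C_t}}{N_{t,B_t}+N_{t,C_t}}
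\qquad\text{or}\qquad
\textbf{[fixed]}\quad\beta_t=\beta\in(0,1).
\]
For each ordered pair of arms, the algorithm records the surplus of the challenger,
\[
S_t(i,j)=\sum_{K\le s<t:\ (B_s,C_s)=(i,j)}\bigl(\mathbf 1\{I_{s+1}=j\}-(1-\beta_s)\bigr).
\]
It pulls $I_{t+1}=C_t$ if $S_t(B_t,C_t)\le1-\beta_t$, and $I_{t+1}=B_t$ otherwise.
This is the tracking rule of \cite{JDK23}, written with sums in place of averages.

Let $p_t\in\triangle_K$ put mass $\beta_t$ on $B_t$ and mass $1-\beta_t$ on $C_t$.
The \emph{intended counts} $A_{t,i}=1+\sum_{s=K}^{t-1}p_{s,i}$ sum to $t$.
As usual with tracking \cite{GK16,DSK20}, they stay close to the actual counts.

\begin{lemma}\label{lem:tracking}
For all $t\ge K$ and $i\in[K]$, we have $|N_{t,i}-A_{t,i}|\le K-1$.
\end{lemma}

\subsection{Stopping rule}

Given $\eps\ge0$ and $\delta\in(0,1)$, the algorithm recommends its current leader at time
\begin{equation}\label{eq:stop}
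\tau_{\eps,\delta}=\inf\Bigl\{t\ge K:\ \min_{j\ne B_t}Z_t^\eps(B_t,j)\ge\sqrt{2c(t,\delta)}\Bigr\}.
\end{equation}
The threshold comes from Kaufmann and Koolen \cite{KK21}. With $\zeta$ the Riemann zeta function,
\begin{gather*}
c(t,\delta)=2\,\cC_G\Bigl(\tfrac12\log\tfrac{K-1}{\delta}\Bigr)+4\log\bigl(4+\log(t/2)\bigr),
\qquad \cC_G(x)=\min_{\lambda\in(1/2,1)}\frac{x+\varphi(\lambda)}{\lambda},\\
\varphi(\lambda)=2\lambda-2\lambda\log(4\lambda)+\log\zeta(2\lambda)-\tfrac12\log(1-\lambda).
\end{gather*}
The choice $\lambda=x/(x+1)$ shows that $\cC_G(x)\le x+O(\log x)$ as $x\to\infty$.

\begin{lemma}[\cite{KK21,JDK23}]\label{lem:pac}
Whatever the sampling rule, stopping at time \eqref{eq:stop} is $(\eps,\delta)$-PAC.
\end{lemma}

The sampling rule does not involve $\delta$, so in the analysis we let it run forever.

\section{Fixed-confidence theoretical guarantees}

From now on, $O(\cdot)$ hides deterministic constants that depend only on $(\mu,\eps,\eps_0,\beta)$.
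They never depend on time, on $\delta$ or on the samples.

\begin{theorem}[Theorem 1 of \cite{JDK23}, with a rate]\label{thm:main}
Let $\eps\ge0$, $\eps_0>0$ and $\beta,\delta\in(0,1)$.
With the stopping rule \eqref{eq:stop}, EB-TC$_{\eps_0}$ is $(\eps,\delta)$-PAC.
Suppose that the best arm is unique, and call it arm $1$.
Let $T=T_{\eps_0}(\mu)$ for IDS proportions, $T=T_{\eps_0,\beta}(\mu)$ for fixed proportions, and
$D=\bigl(1+\max_{j\ne1}\frac{\eps_0-\eps}{\Delta_j+\eps}\bigr)^2$. Then
\[
\limsup_{\delta\to0}\frac{\bE_\nu[\tau_{\eps,\delta}]}{\log(1/\delta)}\le TD .
\]
More precisely, $\bE_\nu[\tau_{\eps,\delta}]\le TDL+O\bigl(L^{3/4}(\log L)^{1/4}\bigr)$ as $L=\log(1/\delta)\to\infty$.
\end{theorem}

For $\eps=\eps_0$ we have $D=1$, which gives asymptotic ($\beta$-)optimality on Gaussian instances.
Suboptimal arms may have equal means.

\paragraph{Key technical tool}
Let $g_j=\Delta_j+\eps_0$, and define the value of an allocation $x\in\mathbb R^K_+$ by
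\[
\Gamma(x)=\min_{j\ne1}\tfrac12g_j^2H_{1j}(x).
\]
Let $\cW=\triangle_K$ for IDS, and $\cW=\{x\in\triangle_K:x_1=\beta\}$ for fixed proportions.
The next lemma, which is little more than the definition of $T$, is all that we use about the max-min problem.

\begin{lemma}\label{lem:times}
The function $\Gamma$ is Lipschitz and homogeneous of degree one, and $\max_{\cW}\Gamma=1/T$.
The maximum is attained at a vector $w$ with $w_{\min}=\min_iw_i>0$.
\end{lemma}

Fix such a $w$. We measure the distance to it by the potential
\[
V_t=\sum_{i\in[K]}\frac{(A_{t,i}-tw_i)^2}{w_i}=\sum_{i\in[K]}\frac{A_{t,i}^2}{w_i}-t^2 .
\]
Expanding the square shows that, up to a bounded term, one round changes $V_t$ by $2(d_t-t)$, where
\[
d_t=\beta_t\frac{N_{t,B_t}}{w_{B_t}}+(1-\beta_t)\frac{N_{t,C_t}}{w_{C_t}}.
\]

\begin{lemma}\label{lem:potential}
For all $n\ge K$, we have $V_n\le2\sum_{t=K}^{n-1}(d_t-t)+2Kn/w_{\min}$.
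\end{lemma}

The reason for this choice of potential is an identity. Dropping the index $t$ on the right,
\begin{equation}\label{eq:identity}
R_t:=\frac{H_{B_tC_t}(N_t)}{H_{B_tC_t}(w)}
=\frac{N_BN_C}{N_B+N_C}\Bigl(\frac1{w_B}+\frac1{w_C}\Bigr)
=\frac{N_C}{N_B+N_C}\cdot\frac{N_B}{w_B}+\frac{N_B}{N_B+N_C}\cdot\frac{N_C}{w_C}.
\end{equation}
The two weights on the right are the IDS proportions. Thus \emph{under IDS, $d_t=R_t$}.

To see what this gives, imagine that the empirical means are exact.
Then the leader is arm $1$, and the challenger attains the minimum in $\Gamma(N_t)$. Hence
\[
d_t=\frac{\frac12g_{C_t}^2H_{1C_t}(N_t)}{\frac12g_{C_t}^2H_{1C_t}(w)}\le\frac{\Gamma(N_t)}{\Gamma(w)}\le t,
\]
because the allocation $N_t/t$ is no better than $w$.
So $V_n=O(n)$, and $N_n/n$ converges to $w$.

To account for the noise, we work on the events
\[
\cE_n=\bigl\{N_{t,i}(\mu_{t,i}-\mu_i)^2\le6\log n\ \text{ for all }i\in[K]\text{ and }K\le t\le n\bigr\},
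\]
and we write $r_n=\sqrt{n\log n}$.
Lemma~\ref{lem:challenger} says that the calculation above survives when the leader is correct, and that $R_t$ is small when it is not.

\begin{lemma}\label{lem:challenger}
On $\cE_n$, the following hold for $K\le t\le n$.
\begin{itemize}
\item[(a)] If $B_t=1$, then $R_t\le T\,\Gamma(N_t)+O(r_n)$.
\item[(b)] If $B_t\ne1$, then $R_t$ and $\min\{N_{t,B_t},N_{t,C_t}\}$ are both $O(\log n)$.
\end{itemize}
\end{lemma}

Under IDS the drift is therefore controlled in every round, and there is no need to wait for the leader to settle.
A short additional argument covers fixed proportions.

\begin{lemma}\label{lem:drift}
For both kinds of proportions, $\sum_{t=K}^{n-1}(d_t-t)\le O(nr_n)$ on $\cE_n$.
\end{lemma}

Lemmas~\ref{lem:potential} and~\ref{lem:drift} give $V_n=o(n^2)$ on $\cE_n$, and Theorem~\ref{thm:main} follows by substitution in the stopping rule.

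\paragraph{Comparison with existing proofs}
The proof in \cite[Appendix D]{JDK23} has nineteen lemmas, several of which rest on proofs in \cite{Jourdan22,JD23}. It follows the plan of \cite{Qin17,You23}.
An induction over sets of undersampled arms first shows that every count exceeds $\sqrt{t/K}$ after an integrable random time.
For IDS, the counts are then shown to satisfy approximately the balance equation $w_1^2=\sum_{j\ne1}w_j^2$.
Finally, balance and the equality of the costs at the optimum show that no ratio $N_{t,j}/N_{t,1}$ overshoots its target.
None of these stages appears here.
We do not use that $w$ is unique, that it equalizes the costs, or that it is balanced.

Later analyses concern related algorithms.
Bandyopadhyay, Juneja and Agrawal \cite{BJA24} treat exponential families, for a rule with forced exploration, by comparing the counts with a fluid limit built from the optimality conditions.
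Nguyen and Dam \cite{ND26} study a penalized challenger with fixed $\beta$ on Bernoulli arms.
They obtain a smaller remainder than ours, of order $\sqrt{L\log L}$, through a stabilization time and a sufficient exploration condition.

Our auxiliary steps are borrowed, although we prove all of them.
Lemma~\ref{lem:challenger}(b) and the count of wrong leaders in Appendix~\ref{app:fixed} adapt an argument from the non-asymptotic part of \cite[Appendix E.1]{JDK23}.
The reduction to the best arm in Lemma~\ref{lem:times} is from \cite{GK21}.
Bounding $\bE_\nu[\tau]$ through a sequence of events is standard \cite{GK16,DKM19}.
Quadratic potentials are classical, for instance in approachability \cite{Blackwell56}, and \cite{YZ26} uses one for the pull proportions of Thompson sampling.
We are not aware of an earlier use of \eqref{eq:identity} as the drift of a potential.

\section{Perspectives}

The optimality of EB-TC$_{\eps_0}$ with IDS comes down to one observation: the drift of the chi-square potential is at most a ratio of allocation values, minus $t$.
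Identity \eqref{eq:identity} holds for any pair of arms, so it may be useful for other tasks made of pairwise Gaussian comparisons, such as Top-$k$ identification. We have not carried this out.

The constants in our remainder depend on the smallest gap and on $w_{\min}$.
The bound therefore does not replace the finite-confidence and anytime guarantees of \cite[Theorems 2 and 3]{JDK23}, which are separate results for $\beta=1/2$ and allow several best arms.

\appendix

\section{Outline}

\begin{itemize}
\item Appendix~\ref{app:times} proves Lemma~\ref{lem:times}.
\item Appendix~\ref{app:analysis} contains the main argument: Lemmas~\ref{lem:potential}, \ref{lem:challenger} and~\ref{lem:drift}, and Theorem~\ref{thm:main}.
\item Appendices~\ref{app:pac} and~\ref{app:tracking} prove the known Lemmas~\ref{lem:pac} and~\ref{lem:tracking}, for completeness.
\end{itemize}

\section{Characteristic times}\label{app:times}

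\begin{proof}[Proof of Lemma~\ref{lem:times}]
Each $H_{1j}$ is continuous and homogeneous of degree one, with partial derivatives in $[0,1]$. This gives the first claim.

Next we check that $i=1$ attains the outer maximum in \eqref{eq:times} at level $\eps_0$.
Given $i\in\cI_{\eps_0}(\mu)\setminus\{1\}$ and an allocation for it, exchange coordinates $1$ and $i$.
The pair $(i,j)$ becomes $(1,j)$ for $j\notin\{1,i\}$, and the pair $(i,1)$ becomes $(1,i)$, with the same values of $H$.
No term decreases, since $0\le\mu_i-\mu_j+\eps_0\le g_j$ and $0\le\mu_i-\mu_1+\eps_0\le g_i$.

Finally, $\cW$ is compact, and $\Gamma(x)>0$ exactly when all coordinates of $x$ are positive.
So $\Gamma$ has a maximizer on $\cW$ with positive coordinates, and its value is $1/T$.
\end{proof}

\section{Asymptotic analysis}\label{app:analysis}

\paragraph{Concentration result}
Apply Hoeffding's inequality to the mean of the first $m$ samples of each arm, for each $m\le n$. A union bound gives
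\begin{equation}\label{eq:prob}
\bP_\nu(\cE_n^c)\le Kn\cdot2e^{-3\log n}=2K/n^2 .
\end{equation}
Write $e_{t,i}=\mu_{t,i}-\mu_i$. By the Cauchy--Schwarz inequality, for any $\eps'\ge0$ and $i\ne j$,
\begin{equation}\label{eq:cs}
\Bigl|Z_t^{\eps'}(i,j)-(\mu_i-\mu_j+\eps')\sqrt{H_{ij}(N_t)}\Bigr|
=|e_{t,i}-e_{t,j}|\sqrt{H_{ij}(N_t)}
\le\sqrt{N_{t,i}e_{t,i}^2+N_{t,j}e_{t,j}^2}.
\end{equation}
On $\cE_n$, for $K\le t\le n$, the right-hand side is at most $\ell=\sqrt{12\log n}$.

\subsection{Potential and challenger}

\begin{proof}[Proof of Lemma~\ref{lem:potential}]
We have $V_K\le K/w_{\min}$. Since $A_{t+1}=A_t+p_t$ and $d_t=\sum_ip_{t,i}N_{t,i}/w_i$, Lemma~\ref{lem:tracking} gives
\[
V_{t+1}-V_t=\sum_{i}\frac{p_{t,i}(2A_{t,i}+p_{t,i})}{w_i}-2t-1\le2(d_t-t)+\frac{2K}{w_{\min}}.
\]
Sum over $K\le t<n$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:challenger}]
Write $B=B_t$ and $C=C_t$.

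(a) By \eqref{eq:cs} and the definition of the challenger,
\[
g_C\sqrt{H_{1C}(N_t)}\le\min_{j\ne1}Z_t^{\eps_0}(1,j)+\ell\le\sqrt{2\Gamma(N_t)}+2\ell .
\]
As $\Gamma(N_t)=O(n)$, squaring gives $\frac12g_C^2H_{1C}(N_t)\le\Gamma(N_t)+O(r_n)$.
Divide by $\frac12g_C^2H_{1C}(w)$, which is at least $\Gamma(w)=1/T$.

(b) Let $h=\sqrt{H_{B1}(N_t)}$.
Arm $B$ has the largest empirical mean, so \eqref{eq:cs} gives $0\le Z^0_t(B,1)\le\ell-\Delta_Bh$, and hence $h\le\ell/\Delta_B$.
Arm $1$ was a possible challenger, so
\[
\eps_0\sqrt{H_{BC}(N_t)}\le Z_t^{\eps_0}(B,C)\le Z_t^{\eps_0}(B,1)\le\eps_0h+\ell\le(\eps_0/\Delta_B+1)\,\ell .
\]
Thus $H_{BC}(N_t)=O(\log n)$. Both claims follow, since $H_{ij}(x)\ge\frac12\min\{x_i,x_j\}$ for $x=w$ and for $x=N_t$.
\end{proof}

\subsection{IDS proportions}

\begin{proof}[Proof of Lemma~\ref{lem:drift} for IDS]
Since $N_t/t\in\cW$, we have $T\,\Gamma(N_t)\le t$.
By \eqref{eq:identity} and either case of Lemma~\ref{lem:challenger}, $d_t=R_t\le t+O(r_n)$. Sum over $K\le t<n$.
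\end{proof}

\subsection{Fixed proportions}\label{app:fixed}

\begin{proof}[Proof of Lemma~\ref{lem:drift} for fixed $\beta$]
Consider a round $t\le n$ with $B_t\ne1$.
By Lemmas~\ref{lem:challenger}(b) and~\ref{lem:tracking}, some $i\in\{B_t,C_t\}$ has $A_{t,i}=O(\log n)$, and this intended count increases by at least $\min\{\beta,1-\beta\}$.
That can happen only $O(\log n)$ times for each arm.
So there are $O(\log n)$ such rounds. As $d_t\le n/w_{\min}$, they contribute $O(n\log n)$ to the sum.

In every other round $p_{t,1}=\beta$. By Lemma~\ref{lem:tracking},
\begin{equation}\label{eq:leader}
N_{t,1}=\beta t+O(\log n)\qquad\text{for all }K\le t\le n.
\end{equation}
Replace the first coordinate of $N_t$ by $\beta t$, and rescale the others so that they sum to $(1-\beta)t$.
This moves $N_t$ by $O(\log n)$ to a point of $t\cW$. Hence $T\,\Gamma(N_t)\le t+O(\log n)$ by Lemma~\ref{lem:times}.

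Now let $B_t=1$ and $C=C_t$. Lemma~\ref{lem:challenger}(a) gives $R_t-t\le O(r_n)$.
Multiply by $N_{t,1}+N_{t,C}\le t$, and use \eqref{eq:identity} with $w_1=\beta$:
\[
N_{t,C}\Bigl(\frac{N_{t,1}}{\beta}-t\Bigr)+N_{t,1}\Bigl(\frac{N_{t,C}}{w_C}-t\Bigr)\le O(t\,r_n).
\]
By \eqref{eq:leader}, replacing $N_{t,1}$ by $\beta t$ in both places changes the left-hand side by $O(t\log n)$.
After division by $\beta t$, this leaves $N_{t,C}/w_C\le t+O(r_n)$.
Therefore $d_t=N_{t,1}+(1-\beta)N_{t,C}/w_C\le t+O(r_n)$, and these rounds contribute at most $O(nr_n)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

The PAC property is Lemma~\ref{lem:pac}.
Let $u_n=(\log n/n)^{1/4}$, so that $nr_n=(nu_n)^2$, and work on $\cE_n$.
Lemmas~\ref{lem:tracking}, \ref{lem:potential} and~\ref{lem:drift} give
\[
\max_{i}|N_{n,i}-nw_i|\le K+\sqrt{V_n}=O(nu_n).
\]
By Lemma~\ref{lem:times}, $\Gamma(N_n)\ge(n/T)(1-O(u_n))$. Thus, for all $j\ne1$,
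\[
g_j\sqrt{H_{1j}(N_n)}\ge\sqrt{2n/T}\,\bigl(1-O(u_n)\bigr).
\]
When $n$ exceeds a deterministic constant, this implies $\Delta_j\sqrt{H_{1j}(N_n)}>\ell$.
Then $Z_n^0(1,j)>0$ for all $j\neq 1$ by \eqref{eq:cs}, so $B_n=1$.
The definition of $D$ reads $\sqrt D=\max_{j\ne1}g_j/(\Delta_j+\eps)$. Using \eqref{eq:cs} again,
\begin{equation}\label{eq:glr}
\min_{j\ne B_n}Z_n^\eps(B_n,j)\ge\min_{j\ne1}\frac{g_j}{\sqrt D}\sqrt{H_{1j}(N_n)}-\ell\ge\sqrt{\frac{2n}{TD}}\,\bigl(1-O(u_n)\bigr).
\end{equation}

Let $m=TDL$, with $\delta$ small enough.
For $n\ge m$ we have $c(n,\delta)\le L+O(\log L+\log n)\le L+O(nu_n)$.
Comparing with \eqref{eq:glr}, there is a constant $a>0$ such that $\cE_n\subseteq\{\tau_{\eps,\delta}\le n\}$ whenever $n(1-au_n)\ge m$.
Since $x\mapsto u_x$ decreases for $x\ge3$, this holds for every $n\ge n_\delta=\lceil m/(1-au_m)\rceil$. By \eqref{eq:prob},
\[
\bE_\nu[\tau_{\eps,\delta}]=\sum_{n\ge0}\bP_\nu(\tau_{\eps,\delta}>n)\le n_\delta+\sum_{n\ge1}\frac{2K}{n^2}
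=TDL+O\bigl(L^{3/4}(\log L)^{1/4}\bigr).
\]
This proves the theorem.\qed

\section{Concentration results}\label{app:pac}

We reproduce the mixture argument of \cite{KK21}, in a form that uses only the sub-Gaussian assumption.

\begin{proof}[Proof of Lemma~\ref{lem:pac}]
Let $x=\log((K-1)/\delta)$, and let $\lambda$ attain the minimum in $\cC_G(x/2)$.
Let $\pi$ be the mixture of the Gaussian laws $\mathcal N(0,v_k)$, $k\ge0$, with weights $(k+1)^{-2\lambda}/\zeta(2\lambda)$ and variances $v_k=\lambda e^{-4\lambda k}/(1-\lambda)$.
For an arm $i$, abbreviate $N=N_{t,i}$ and define
\[
M_{t,i}=\int\exp\Bigl(\eta Ne_{t,i}-\frac{\eta^2N}2\Bigr)\pi(d\eta)
=\sum_{k\ge0}\frac{(k+1)^{-2\lambda}}{\zeta(2\lambda)\sqrt{1+v_kN}}\exp\Bigl(\frac{v_kN}{1+v_kN}\cdot\frac{Ne_{t,i}^2}{2}\Bigr),
\]
with $M_{t,i}=1$ when $N=0$.
For $N\ge1$, keep only the term $k=\lfloor\log N/(4\lambda)\rfloor$. It satisfies
\[
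\frac{v_kN}{1+v_kN}\ge\lambda,\qquad 1+v_kN\le\frac{e^{4\lambda}}{1-\lambda},\qquad k+1\le\frac{4+\log N}{4\lambda}.
\]
Consequently,
\begin{equation}\label{eq:mixture}
\log M_{t,i}\ge\lambda\Bigl(\tfrac12N_{t,i}e_{t,i}^2-2\log(4+\log N_{t,i})\Bigr)-\varphi(\lambda).
\end{equation}

Let arm $1$ be any best arm. Suppose that the algorithm stops at time $t$ and recommends $i\notin\cI_\eps(\mu)$.
Then $\mu_i-\mu_1+\eps<0$, so \eqref{eq:stop} and \eqref{eq:cs} give $\frac12N_{t,1}e_{t,1}^2+\frac12N_{t,i}e_{t,i}^2\ge c(t,\delta)$.
The map $y\mapsto\log(4+\log y)$ is concave and increasing on $[1,\infty)$, and $N_{t,1}+N_{t,i}\le t$. Hence \eqref{eq:mixture} yields
\[
\log(M_{t,1}M_{t,i})\ge2\lambda\,\cC_G(x/2)-2\varphi(\lambda)=x .
\]
For fixed values of $\eta$, the product of the two integrands is a nonnegative supermartingale started at $1$, because one sub-Gaussian arm is sampled per round.
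By Tonelli's theorem, so is $M_{t,1}M_{t,i}$.
By Ville's inequality, it ever reaches $e^x$ with probability at most $e^{-x}=\delta/(K-1)$.
A union bound over the at most $K-1$ arms outside $\cI_\eps(\mu)$ finishes the proof.
\end{proof}

\section{Technicalities}\label{app:tracking}

\begin{proof}[Proof of Lemma~\ref{lem:tracking}]
Each surplus starts at $0$ and changes only when its pair is selected.
It then increases by $\beta_t$ if it is at most $1-\beta_t$, and decreases by $1-\beta_t$ otherwise.
By induction it stays in $[0,1]$.
The claim follows from
$N_{t,i}-A_{t,i}=\sum_{j\ne i}\bigl(S_t(j,i)-S_t(i,j)\bigr)$.
\end{proof}

\end{document}
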